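# A log-uniform limit for the Anderson–Darling choice of the sample fraction with missing largest observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the $m$ largest of $N$ Pareto-type observations are missing, Beirlant, Bladt, Maribe and Verster choose the number $k$ of top data by minimizing an Anderson–Darling statistic of the fitted log-spacings. We determine what this rule selects. We assume a smooth second-order condition with index $\beta$, and $m+1=N^{\mu+o(1)}$ with $\mu<2\beta/(2\beta+1)$. Without regularization, $\log k/\log N$ converges to the uniform law on $(0,4\beta/(4\beta+1))$, independently of the Gaussian error of the extreme value index estimator. For $\mu=0$ the estimator has a random rate of convergence, and its Wald interval of level $1-\alpha$ has limiting coverage $(1-\alpha)(4\beta+1)/(4\beta+2)$. For $\mu>0$ it is inconsistent, even for strict Pareto data. If $\mu<2\beta/(4\beta+1)$, a fixed positive regularization parameter moves the lower end of the uniform law to $2\mu$ and restores consistency. If $\mu$ exceeds this value, the regularized rule keeps $k$ bounded and the estimate tends to zero.

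**Keywords and phrases:** Extreme value index, missing observations, threshold selection, Anderson–Darling statistic, inference after selection.

**Contents**

1. Introduction
2. Sample fraction selection under the Pareto-type model
3. Examples
4. Conclusion

Appendix A: Proof of Theorems

## 1. Introduction

Inference on a heavy tail is usually based on the $k$ largest observations, and its quality depends strongly on $k$. We consider positive observations from a Pareto-type distribution $F$, so that

$$\lim_{t\to\infty}\frac{1-F(tx)}{1-F(t)}=x^{-1/\gamma},\qquad x>0,$$

where $\gamma>0$ is the extreme value index (EVI). From an ordered i.i.d. sample $X_{1,N}\le\dots\le X_{N,N}$ the $m$ largest values have been lost. The number $m$ is unknown and $n=N-m$ values remain.

Joint estimation of $\gamma$ and $m$ was studied in [20] and [19]. Motivated by the loss of large stones in diamond mining, Beirlant, Bladt, Maribe and Verster [3] gave a likelihood solution based on the approximate exponentiality of scaled log-spacings. They compute the Anderson–Darling (A-D) statistic of the fitted spacings for every $k$, and use the $k$ at which it is smallest. The rule does well in their simulations and is used in their case study. They point out that it need not estimate the optimal $k$, and their limit theorems are for deterministic $k$.

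We ask which $k$ the rule selects, and what this does to the estimators. The answer is that even the order of magnitude of the selected $k$ stays random. Under the assumptions of Section 2.2 and without regularization, its exponent is asymptotically uniform on an interval that extends past the optimal exponent. We derive the limit law of the EVI estimator after selection, the coverage of its confidence interval, and the probability that it fails altogether. The regularization, introduced in [3] to stabilize the estimators, turns out to change these limits. The results also cover complete samples and the Hill estimator [13].

Threshold selection is reviewed in [4]. The closest theoretical work is that of Drees, Janßen, Resnick and Wang [8] on the minimum Kolmogorov–Smirnov distance rule of [6]. For strict Pareto data they show that the selected $k/N$ has a random limit, provided that the limit process has a unique minimum. Consistency of that rule is proved in [5]. Ordered A-D tests on excesses are used in [2], and their $p$-value is maximized in [18]. The rule of [3] differs from the one in [8] in two ways: its statistic has the same null scale at every $k$, and it is computed from spacings. We know of no earlier limit theory for it.

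Several ideas in the proofs are classical. Symmetric tests based on spacings only detect smooth alternatives of size $k^{-1/4}$ [17]. The effect of an estimated parameter on the empirical process is described in [9]. The logarithmic time change is that of [7], and the escape estimates for Brownian motion follow [10] and [11]. Asymptotic uniformity of the location of an extremum of a mixing stationary process is studied in [16]. The main work here is to approximate the A-D statistic over all $k$ accurately enough to locate its minimum, which itself tends to zero.

Section 2 states the results. Section 3 evaluates them for the models simulated in [3], and Section 4 concludes.

## 2. Sample fraction selection under the Pareto-type model

### 2.1. The estimators and the selection rule

Put

$$V_j=\log\frac{X_{n-j+1,N}}{X_{n-j,N}},\qquad S_k=\sum_{j=1}^kV_j,\qquad H_k=\frac1k\sum_{j=1}^kjV_j,$$

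so that $H_k$ is the Hill estimator. For a fixed regularization parameter $\lambda\ge0$, the estimators of [3] solve

$$\hat\gamma_k=H_k+\frac{\hat m_k}{k}S_k,\qquad \hat m_k=\frac{k}{\exp(\lambda+S_k/\hat\gamma_k)-1}.\tag{2.1}$$

We also allow $\lambda=\infty$, which gives $\hat m_k=0$ and $\hat\gamma_k=H_k$. In terms of $\hat\ell_k=S_k/\hat\gamma_k$, the system reads

$$\phi_\lambda(\hat\ell_k)=\frac{H_k}{S_k},\qquad \phi_\lambda(\ell)=\frac1\ell-\frac1{e^{\lambda+\ell}-1}.$$

Here $\phi_\lambda'(\ell)=-\ell^{-2}+\{2\sinh((\lambda+\ell)/2)\}^{-2}<0$. For $\lambda>0$ the range of $\phi_\lambda$ is $(0,\infty)$, so there is exactly one solution. For $\lambda=0$ the range is $(0,1/2)$; an analogous existence condition is known in software reliability [15]. If $\lambda=0$ and $H_k/S_k\ge1/2$, the fixed-point iteration for (2.1) increases to infinity, and we put $\hat\ell_k=0$ and $\hat\gamma_k=\hat m_k=\infty$.

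The fitted spacings are

$$R_j=(j+\hat m_k)V_j/\hat\gamma_k,\qquad j=1,\dots,k,$$

with the limiting value $R_j=kV_j/S_k$ if $\hat m_k=\infty$. In all cases $\sum_jR_j=k$. With $u_j=1-e^{-R_j}$, the A-D statistic [1] is

$$W_k^2=\int_0^1\frac{\alpha_k(u)^2}{u(1-u)}\,du,\qquad \alpha_k(u)=\frac1{\sqrt k}\sum_{j=1}^k\{1(u_j\le u)-u\}.$$

The selected value $\tilde k$ is the smallest minimizer of $W_k$ over $3\le k\le n-1$. We write $\tilde\theta=\log\tilde k/\log N$.

### 2.2. Asymptotic results for the selected sample fraction

Let $U(x)=F^{-1}(1-1/x)$. Two assumptions are in force throughout.

**(F)** $U$ is continuously differentiable on $(1,\infty)$, with $xU'(x)/U(x)=\gamma+b(x)>0$. The function $b$ has finitely many intervals of monotonicity, and $b(x)\sim Dx^{-\beta}$ as $x\to\infty$, with $D\ne0$ and $\beta>0$. We also allow the strict Pareto case $b\equiv0$, for which we set $\beta=\infty$ and $D=0$.

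This is a smooth version of the second-order condition in [3]. Define

$$\theta_0=\frac{2\beta}{2\beta+1},\qquad \theta_+=\frac{4\beta}{4\beta+1},$$

both being $1$ if $\beta=\infty$. Taking $k$ of order $N^{\theta_0}$ gives the best attainable rate $N^{-\theta_0/2}$ for complete samples [12].

**(M)** $m=m_N\ge0$ is non-random, and $\log(m+1)/\log N\to\mu\in[0,\theta_0)$.

Thus fewer data are missing than an optimal choice of $k$ would use. Finally put

$$\theta_-=0\quad\text{if }\lambda=0,\qquad\qquad\theta_-=2\mu\quad\text{if }0<\lambda\le\infty.$$

All proofs are in Appendix A.

**Theorem 1.** *Assume (F), (M) and $\theta_-<\theta_+$. Then, as $N\to\infty$,*

$$\frac{\log\tilde k}{\log N}\to_d\Theta,\qquad\Theta\text{ uniform on }(\theta_-,\theta_+).$$

The result has a simple informal explanation. Where the model fits, $W_k$ is nearly stationary as a function of $\log k$, so no order of magnitude is preferred. The second-order term changes the means of the spacings by a relative amount $(k/N)^\beta$. The statistic ignores the order of the spacings, and their average has been fitted, so it responds only to the square of this amount. It therefore starts to grow when $\sqrt k(k/N)^{2\beta}$ is large, that is, beyond $N^{\theta_+}$. The bias of $\hat\gamma_k$ is already dominant beyond $N^{\theta_0}$. For $\lambda>0$, the shrinkage of $\hat m_k$ gives about $m$ spacings the wrong mean, and this is detected until $k$ reaches about $m^2$.

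### 2.3. Estimation after selection

Let $v(\delta)=\{1-\delta(1+\delta)\log^2(1+1/\delta)\}^{-1}$ and $v(0)=1$. This is the variance factor in Theorem 2 of [3]. The corresponding Wald interval is

$$I_k=\hat\gamma_k\Big(1\pm z_{1-\alpha/2}\sqrt{v(\hat m_k/k)/k}\Big),$$

where $z_{1-\alpha/2}$ is the standard normal quantile. We take $I_k$ to be empty if $\hat\gamma_k=\infty$.

**Theorem 2.** *Under the assumptions of Theorem 1 there are random variables $Z_N$ such that $(\tilde\theta,Z_N)\to_d(\Theta,Z)$, with $Z$ standard normal and independent of $\Theta$, and such that the following hold outside events of vanishing probability.*

*(i) On $\{\tilde\theta<2\mu/3\}$, we have $\hat\gamma_{\tilde k}=\infty$ if $Z_N>0$ and $\hat\gamma_{\tilde k}=o_p(1)$ if $Z_N<0$.*

*(ii) On $\{2\mu/3<\tilde\theta<\theta_0\}$,*

$$\hat\gamma_{\tilde k}-\gamma=\gamma\sqrt{v(m/\tilde k)/\tilde k}\,\big(Z_N+o_p(1)\big).$$

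*(iii) On $\{\tilde\theta>\theta_0\}$,*

$$\hat\gamma_{\tilde k}-\gamma=\frac D{1+\beta}\Big(\frac{\tilde k}N\Big)^\beta\big(1+o_p(1)\big).$$

*Moreover,*

$$\mathbb P(\gamma\in I_{\tilde k})\to(1-\alpha)\,\mathbb P(2\mu/3<\Theta<\theta_0).$$

**Corollary 3.** *Assume (F) and (M).*

*(a) If $\mu=0$, then for every $\lambda\in[0,\infty]$,*

$$-\frac{\log|\hat\gamma_{\tilde k}-\gamma|}{\log N}\to_d\min\Big\{\frac\Theta2,\ \beta(1-\Theta)\Big\},\qquad \mathbb P(\gamma\in I_{\tilde k})\to(1-\alpha)\frac{4\beta+1}{4\beta+2},$$

*where the last fraction is $1$ if $\beta=\infty$.*

*(b) If $\lambda=0$, then $\hat\gamma_{\tilde k}$ converges in distribution on $[0,\infty]$. The limit takes each of the values $0$ and $\infty$ with probability $\mu/(3\theta_+)$, and equals $\gamma$ otherwise.*

*(c) If $m$ is fixed and $\lambda<\infty$, then $e^\lambda\hat m_{\tilde k}\to_d\Gamma(m+1,1)$.*

The exponent in (a) is almost surely smaller than the optimal exponent $\theta_0/2$. The failure in (b) is due to the selection alone: by (A.8) below, the same estimator attains the rate $N^{-\theta_0/2}$ at a deterministic $k$ of order $N^{\theta_0}$.

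Part (c) shows that a Gamma limit for the number of missing data survives the selection. Its shape is $m+1$, in place of the $m$ stated in Theorem 1 of [3], because $X_{n,N}$ is the $(m+1)$th largest value of the full sample.

### 2.4. The effect of regularization

For $\lambda>0$ and $\mu<\theta_+/2$, case (i) of Theorem 2 has vanishing probability, so $\hat\gamma_{\tilde k}$ is consistent. This includes the uncorrected Hill estimator. With more missing data the outcome is the opposite.

**Theorem 4.** *Assume (F), (M), $0<\lambda\le\infty$ and $\mu>\theta_+/2$. Then $\tilde k=O_p(1)$ and $\hat\gamma_{\tilde k}=O_p(1/m)$.*

### 2.5. Two modifications of the rule

In analogy with [6], one might minimize the A-D distance $W_k^2/k$. The exponent is then no longer random, but it settles at the upper end of its range.

**Proposition 5.** *Under the assumptions of Theorem 1 with $\beta<\infty$, let $\bar k$ minimize $W_k^2/k$ over $3\le k\le n-1$. Then $\log\bar k/\log N\to_p\theta_+$,*

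$$|\hat\gamma_{\bar k}-\gamma|=N^{-\beta/(4\beta+1)+o_p(1)},\qquad\text{and}\qquad\mathbb P(\gamma\in I_{\bar k})\to0.$$

The independence in Theorem 2 does allow the coverage to be repaired without estimating $\beta$. The map $t\mapsto t/(2-t)$ sends $\theta_+$ to $\theta_0$ for every $\beta$.

**Proposition 6.** *Assume (F) and (M) with $\mu=0$. Put $t=\log\tilde k/\log n$ and $\hat k=\max\{3,\lfloor n^{t/(2-t)}\rfloor\}$. Then $\mathbb P(\gamma\in I_{\hat k})\to1-\alpha$ for every $\lambda\in[0,\infty]$.*

The length of this interval still has a random, suboptimal exponent.

## 3. Examples

The four models simulated in [3] have $\gamma=1/2$ and satisfy (F). For the Burr and generalized Pareto (GPD) models, $xU'(x)/U(x)=\gamma/(1-x^{-\beta})$. For the Fréchet model this ratio is $\gamma(e^t-1)/t$ with $t=-\log(1-1/x)$. The limits are as follows.

| | Pareto | Burr | Fréchet | GPD |
|---|---|---|---|---|
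| $\beta$ | $\infty$ | 2 | 1 | 1/2 |
| Optimal exponent $\theta_0$ | 1 | 4/5 | 2/3 | 1/2 |
| Upper end $\theta_+$ | 1 | 8/9 | 4/5 | 2/3 |
| Coverage of the 95% interval, $\mu=0$ | 95% | 85.5% | 79.2% | 71.25% |
| Probability of the limit $0$ or $\infty$, $\lambda=0$, $\mu=1/3$ | 2/9 | 1/4 | 5/18 | 1/3 |
| Critical $\mu$ for $\lambda>0$ | 1/2 | 4/9 | 2/5 | 1/3 |

These are limits on the scale of $\log N$, and we expect them to be approached slowly, especially for $\lambda$ as small as $0.01$. We report no simulations. The results do not contradict the favourable findings of [3] at $N=500$, but they show that those findings cannot be extrapolated to arbitrarily large samples.

## 4. Conclusion

Under (F) and (M), minimizing the A-D statistic of the fitted log-spacings selects an asymptotically log-uniform sample fraction whenever $\theta_-<\theta_+$. This preserves the Gamma limit for a fixed number of missing data. It costs the EVI estimator its optimal rate, and it can cost consistency when $m$ grows like a power of $N$. We have not treated the boundary $\theta_-=\theta_+$, regularization parameters that vary with $N$, or statistics computed from excesses.

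## Appendix A: Proof of Theorems

### A.1. Notation

Put $T=\log N$, $m_1=m+1$ and $b_k=((k+m)/N)^\beta$, with $b_k=0$ in the strict Pareto case. Let $\nu=1$ if $\lambda=0$ and $\nu=m_1$ otherwise. Let

$$k_+=\min(n-1,\,N^{\theta_+}T^A),\qquad L=A\log T.$$

The lemmas hold for every constant $A\ge30$. Since $\beta(1-\theta_+)=\theta_+/4$ when $\beta<\infty$, for large $N$ we have $b_k\le k^{-1/5}$ for all $k\le k_+$.

The letters $c,C$ denote positive non-random constants, and "whp" means with probability tending to one. Always $k\ge3$. All $O_p$ and $o_p$ bounds are uniform over the stated ranges of $j$, $k$ and $u$. We write $Y\preceq y$ if $Y=O_p(y\log^Ck)$ for an absolute constant $C$.

By Rényi's representation we may take $X_{n-j+1,N}=U(e^{\xi_j})$, where $\xi_j=\sum_{l=j}^nE_l/(l+m)$ and $E_1,E_2,\dots$ is a single i.i.d. standard exponential sequence. Then

$$V_j=\gamma(1+\epsilon_j)\frac{E_j}{j+m},$$

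where $\gamma\epsilon_j$ is the average of $b(e^s)$ over $[\xi_{j+1},\xi_j]$. The sequence $(\epsilon_j)$ has a bounded number of monotone pieces.

The variable $e^{-\xi_j}$ is the $(j+m)$th smallest of $N$ uniforms. Hence $Ne^{-\xi_j}/(j+m)$ is $O_p(1)$ uniformly in $j$, and is $1+o_p(1)$ uniformly in $j\ge T$. For $\beta<\infty$ this gives

$$\epsilon_j=O_p(b_j)\quad(j\le N/T),\qquad \epsilon_j=\frac D\gamma b_j(1+o_p(1))\quad(T\le j\le N/T).\tag{A.1}$$

For $\beta=\infty$ all $\epsilon_j$ vanish.

Put $\Sigma_k=\sum_{j\le k}(E_j-1)$ and $\omega_j=1-e^{-E_j}$. We freely use the almost sure bounds $\max_{j\le k}|\Sigma_j|=O(\sqrt k\log k)$ and $\max_{j\le k}(E_j+|\log E_j|)=O(\log k)$.

For given $k$, the ratio $\sigma_j=R_j/E_j$ satisfies

$$\sigma_j\ \propto\ (1+\epsilon_j)\,\frac{j+\hat m_k}{k+\hat m_k}\cdot\frac{k+m}{j+m},\tag{A.2}$$

where the first fraction is $1$ if $\hat m_k=\infty$. Let $\Psi(y)=1-\exp(-e^y)$, and regard functions of $y$ as functions of $u=\Psi(y)$. Then

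$$1(u_j\le u)=1\{\omega_j\le\Psi(y-\log\sigma_j)\}.$$

Finally, $\|\cdot\|$ is the norm of $\mathcal H=L^2\big((0,1),du/\{u(1-u)\}\big)$, so that $W_k=\|\alpha_k\|$.

### A.2. The Gaussian process and its minimum

By the Komlós–Major–Tusnády theorem [14], the probability space can be chosen to carry a Kiefer process $\mathbb K(t,u)$ such that, almost surely,

$$\sup_u\Big|\sum_{j\le k}\{1(\omega_j\le u)-u\}-\mathbb K(k,u)\Big|=O(\log^2k).$$

Since $E_j-1=-\int_0^1\{1(\omega_j\le u)-u\}\,du/(1-u)$, the process $B_0(t)=-\int_0^1\mathbb K(t,u)\,du/(1-u)$ is a standard Brownian motion. Almost surely,

$$\Big\|\sum_{j\le k}\{1(\omega_j\le\cdot)-\cdot\}-\mathbb K(k,\cdot)\Big\|+|\Sigma_k-B_0(k)|=O(\log^3k).\tag{A.3}$$

To see this, integrate the uniform bound over $[k^{-4},1-k^{-4}]$. Eventually no $\omega_j$ with $j\le k$ lies outside this interval, and the two Gaussian integrals over its complement have summable expectations.

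Define $B(t)=\mathbb K(t,\cdot)+B_0(t)\Psi'$. With $x=e^y$ we have $\operatorname{Cov}(1(E_1\le x),E_1)=-xe^{-x}=-\Psi'(y)$. Hence $B$ is independent of $B_0$. It is a Brownian motion in $\mathcal H$ with covariance $Q=Q_0-\Psi'\otimes\Psi'$, where the Brownian bridge covariance $Q_0$ has eigenvalues $1/\{l(l+1)\}$, $l\ge1$ [1]. By interlacing, the ordered eigenvalues of $Q$ satisfy $0<\kappa_l\le l^{-2}$.

The process $G(s)=e^{-s/2}B(e^s)$ is stationary. Gaussian tail bounds and the Borel–Cantelli lemma give, almost surely,

$$\sup_{k-1\le t\le k}\|G(\log t)-G(\log k)\|=O(k^{-1/2}\log k).\tag{A.4}$$

**Lemma 7.** *(a) Let $\mathcal V\subset\mathcal H$ be a non-random subspace of dimension at most three, and let $a\ge0$. There is a random variable $\Xi>0$, whose law does not depend on $\mathcal V$ or $a$, such that for all $s\ge a$*

$$\min\big\{\operatorname{dist}(G(s),\mathcal V),\ \langle QG(s),G(s)\rangle^{1/2}\big\}\ge\Xi\,(1+s-a)^{-2/5}.$$

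*Next let $I=[s_-,s_+]\subset[0,T]$ be non-random, of length at least $cT$. Let $M=\min_I\|G\|^2$, and let $s^*$ be the first minimizer. Then:*

*(b) $M=O_p(1/\log T)$.*

*(c) Whp the set $\{s\in I:\|G(s)\|^2\le M+T^{-12}\}$ has diameter at most $1/T$.*

*(d) $(s^*-s_-)/(s_+-s_-)$ converges in law to the uniform distribution on $(0,1)$.*

*Proof.* (a) In the span of the first eight eigenvectors of $Q$, choose a five-dimensional subspace orthogonal to $\mathcal V$, with projection $\Pi$. Then $\operatorname{dist}(f,\mathcal V)\ge\|\Pi f\|$ and $\langle Qf,f\rangle\ge\kappa_8\|\Pi f\|^2$. Also $\|\Pi B\|\ge\sqrt{\kappa_8}\,|B_5|$ for a standard Brownian motion $B_5$ in $\mathbb R^5$.

The hitting probability of a ball gives $\mathbb P(\inf_{t\ge1}|B_5(t)|\le x)\le x^3\,\mathbb E|B_5(1)|^{-3}=Cx^3$. By scaling, the probability that $e^{-s/2}|B_5(e^s)|\le x(1+i)^{-2/5}$ for some $s\in[a+i,a+i+1]$ is at most $Cx^3(1+i)^{-6/5}$. Summing over $i\ge0$ shows that

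$$\Xi=\kappa_8\inf_{s\ge a}\,(1+s-a)^{2/5}e^{-s/2}|B_5(e^s)|$$

is almost surely positive.

(b) Write $\|G(0)\|^2=\sum_l\kappa_lZ_l^2$ with independent standard normal $Z_l$, and let $d\ge1$ be an integer. The event that $|Z_l|\le l/d$ for all $l\le d$ has probability at least $\prod_{l\le d}l/(3d)\ge(3e)^{-d}$. The sum over $l>d$ has mean at most $1/d$. Hence

$$\mathbb P(\|G(0)\|^2\le3/d)\ge\tfrac12(3e)^{-d}.$$

For $d=\lfloor(\log T)/10\rfloor$ and large $T$ this exceeds $T^{-1/4}$.

Divide $I$ into $\lfloor\sqrt T\rfloor$ equal parts with endpoints $s_i$. The vectors $e^{-s_i/2}\{B(e^{s_i})-B(e^{s_{i-1}})\}$ are independent, and each is distributed as $G(0)$ times a number less than one. Whp one of them has squared norm at most $3/d$. They differ from the $G(s_i)$ by $O_p(\sqrt Te^{-c\sqrt T})$, which proves (b).

Since $2/5<1/2$, parts (a) and (b) have the following consequence.

(∗) On any non-random subinterval of $I$ of length $O(\log T)$, whp $\|G\|^2>M+2T^{-12}$ throughout.

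(c) Put $\delta=T^{-12}$. For each of the $O(T^2)$ points $a\in I\cap T^{-1}\mathbb Z$, define the stopping time

$$\tau_a=\inf\Big\{s\ge a:\|G(s)\|^2\le\min_{[s_-,a]}\|G\|^2+\delta\Big\}.$$

If the diameter exceeds $1/T$, some $a$ lies between two points of the set. For this $a$ we have $\tau_a\le s_+$ and $\|G(\tau_a)\|^2\le M+2\delta$. By (∗) and (a), outside one event of vanishing probability, we then also have

$$\tau_a\le s_+-1,\qquad\langle QG(\tau_a),G(\tau_a)\rangle\ge T^{-2}.$$

Now fix $a$, write $\tau=\tau_a$, and condition on the past at $\tau$, on the event that these two inequalities hold. The process $\tilde B(t)=e^{-\tau/2}\{B(e^\tau(1+t))-B(e^\tau)\}$ is an independent copy of $B$, and

$$\|G(\tau+\log(1+t))\|^2\le\|G(\tau)\|^2+2\langle G(\tau),\tilde B(t)\rangle+\|\tilde B(t)\|^2.$$

The middle term is a real Brownian motion with variance rate at least $T^{-2}$. By the reflection principle, its minimum over $t\le T^{-12}$ is below $-T^{-10}$ except with probability $O(T^{-3})$. By Doob's inequality with sixth moments, the last term stays below $T^{-11}$ on this interval except with probability $O(T^{-3})$.

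Outside these exceptions, $\|G\|^2$ falls by more than $2\delta$ within $I$, which rules out $\|G(\tau)\|^2\le M+2\delta$. A union bound over $a$ proves (c).

(d) Fix $p$, divide $I$ into $p$ equal parts with endpoints $a_0<\dots<a_p$, and put $J_i=[a_{i-1}+L,a_i-L]$. The variables

$$M_i=\min_{s\in J_i}e^{-s/2}\|B(e^s)-B(e^{a_{i-1}})\|,\qquad i=1,\dots,p,$$

are i.i.d. and differ from $\min_{J_i}\|G\|$ by $O_p(T^{-15})$. By (∗), whp $s^*$ belongs to some $J_i$. By (b) and (c), whp the corresponding $M_i$ is strictly smaller than all the others. Exchangeability gives $\mathbb P(s^*\in J_i)\le1/p+o(1)$. These probabilities sum to $1-o(1)$, so each tends to $1/p$. As $p$ is arbitrary, (d) follows. □

### A.3. Uniform bounds for the estimators

Let $\hat\ell_k^0$ be the value of $\hat\ell_k$ for $\lambda=0$. Put

$$\ell_k=\log(1+k/m_1),\qquad m^*=e^{-\lambda}m_1,\qquad\Delta_k=m_1^{-1/2}+(k^{-1/2}+b_k)\log^2k.$$

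The numbers $\Delta_k$ are bounded for $k\le k_+$.

**Lemma 8.** *(a) For $k\le k_+$ we have $\hat\ell_k^0-\ell_k=O_p(\Delta_k)$. Also $\hat\ell_k\ge\hat\ell_k^0$ for every $\lambda$.*

*(b) For $j\le k\le k_+$ with $\nu\le k^{4/7}$,*

$$w_j:=\log\frac{j+\hat m_k}{k+\hat m_k}-\log\frac{j+m^*}{k+m^*}=O_p\Big(\Delta_k\frac{m_1}{j+m_1}\Big).$$

*In particular, $w_j=O_p(1)$ and $w_j\preceq j^{-1/2}+b_k$.*

*Proof.* (a) Put $a_j=(k+m)/\{k(j+m)\}\in[1/k,1/j]$. Multiplying $S_k$ and $H_k$ by $(k+m)/(\gamma k)$ gives

$$S^*=\sum_ja_j(1+\epsilon_j)E_j,\qquad H^*=\sum_j\frac jka_j(1+\epsilon_j)E_j.$$

With $\bar\ell=\ell_k(k+m)/k$, comparison with the integrals of $1/(x+m_1)$ and $x/(x+m_1)$ over $[0,k]$ yields

$$\sum_ja_j=\bar\ell+O(1/m_1),\qquad\sum_j\frac jka_j=\bar\ell\,\phi_0(\ell_k)+O(k^{-1}\log k).\tag{A.5}$$

Write $a_j=1/(j+m)+k^{-1}m/(j+m)$. Kolmogorov's inequality for the first part and summation by parts for the second give

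$$\sum_ja_j(E_j-1)=O_p(m_1^{-1/2}+k^{-1/2}\log k).$$

Since $ja_j$ is monotone and at most one, $\sum_j(j/k)a_j(E_j-1)=O_p(k^{-1/2}\log k)$. By (A.1), the $\epsilon_j$ contribute $O_p(b_k\log k)$ to $S^*$ and $O_p(b_k)$ to $H^*$. Also $1/H^*=O_p(1)$, because $a_j\ge1/k$.

Let $\psi(\ell)=1/\phi_0(\ell)=\ell+\ell^2/(e^\ell-1-\ell)$, with $\psi(0)=2$. As $\psi(\ell_k)=O(\log k)$, the preceding bounds show that $S_k/H_k-\psi(\ell_k)=O_p(\Delta_k)$. The derivative $\psi'$ is positive, with limits $1/3$ at zero and $1$ at infinity. Since $\psi(\hat\ell_k^0)=\max(S_k/H_k,2)$, the first claim follows. The second follows from $\phi_\lambda\ge\phi_0$.

(b) For $\lambda=\infty$ we have $w_j=0$. Otherwise put $\ell'=\log(1+k/\hat m_k)=\lambda+\hat\ell_k$ and $\ell^*=\log(1+k/m^*)$. We claim that $\ell'-\ell^*=O_p(\Delta_k)$. For $\lambda=0$ this is (a). For $\lambda>0$ we have

$$\hat\ell^0_k\le\hat\ell_k\le S_k/H_k\le\psi(\hat\ell_k^0),$$

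so $\hat\ell_k-\hat\ell_k^0=O_p(m_1k^{-1}\log^2k)$. Also $\ell^*=\lambda+\ell_k+O(m_1/k)$. Both errors are $O_p(m_1^{-1/2})$ because $m_1\le k^{4/7}$, and the claim follows.

With $t=j/k$, the number $w_j$ is the increment of $\ell\mapsto\log\{t+(1-t)e^{-\ell}\}$ from $\ell^*$ to $\ell'$. Between these points the derivative has modulus

$$\frac{1-t}{1-t+te^\ell}\le e^{|\ell'-\ell^*|}\frac{m^*}{j+m^*}.$$

Since $m^*\le m_1$, this proves (b). □

### A.4. The Anderson–Darling statistic

The next lemma holds simultaneously for all sequences $(p_j)$, so these may depend on the data.

**Lemma 9.** *There is an almost surely finite $C_0$ with the following property. For every $k$, every integer interval $I\subset[1,k]$ and all $p,p_j\in[0,1]$ such that the sequence $(p,(p_j)_{j\in I})$ has total variation at most $\Lambda$,*

$$\Big|\sum_{j\in I}\{1(\omega_j\le p_j)-p_j\}-\sum_{j\in I}\{1(\omega_j\le p)-p\}\Big|\le C_0\big(1+\sqrt{|I|\Lambda}\big)\log^2k.$$

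*Proof.* Apply Bernstein's inequality on the grid $k^{-1}\mathbb Z$, followed by a union bound, monotonicity and the Borel–Cantelli lemma. This gives an almost surely finite $C_1$ such that, for all integer intervals $J\subset[1,k]$ and all $0\le p<q\le1$,

$$\Big|\sum_{j\in J}\{1(p<\omega_j\le q)-(q-p)\}\Big|\le C_1\big(1+\sqrt{|J|(q-p)}\big)\log k.$$

We may assume $\Lambda\le k$. Bisect $I$ repeatedly, leaving singletons intact, up to the first level $r$ with $2^r\ge1+\sqrt{|I|\Lambda}$. At each level replace $p_j$ by its maximum over the interval containing $j$.

The passage from $p$ to level zero is bounded by the last display. By the same display and Cauchy–Schwarz, the passage from level $i$ to level $i+1$ changes the centred sum by at most $C_1(2^{i+1}+\sqrt{2|I|\Lambda})\log k$. At level $r$ the indicators dominate the original ones, and $\sum p_j$ has increased by at most $2^{-r}|I|\Lambda\le\sqrt{|I|\Lambda}$. Summing over the $O(\log k)$ levels gives the upper bound. Using minima gives the lower bound. □

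**Lemma 10.** *(a) If $\beta<\infty$, then whp, for all $k>k_+$,*

$$W_k\ge c\,k^{-1/2}k'b_{k'}^2\ge cT^{A/2},\qquad k'=\min(k,\lfloor N/T\rfloor).$$

*(b) Let $\lambda>0$. For all $x,\varepsilon>0$ there is a $K$ such that, for large $N$ and with probability at least $1-\varepsilon$, we have $W_k\ge x$ whenever $K\le k\le k_+$ and $k\log^8k\le\nu^2$.*

*Proof.* We first show that, for all $k\le n-1$,

$$\frac1{\sqrt k}\sum_{j\le k}\min\{(\sigma_j-1)^2,1\}\le CW_k+O_p(\log^3k).\tag{A.6}$$

By (A.2), $p_j=\Psi(y-\log\sigma_j)$ has the form $\Psi(y_j-r_j)$. Here $(y_j)$ has a bounded number of monotone pieces, and $(r_j)$ is monotone with $|r_j|\le\log k$. Since $\Psi'$ is a unimodal density bounded by one,

$$\int\sup_{|r|\le\log k}\Psi'(t-r)\,dt\le1+2\log k.$$

Thus $(p_j)$ has variation $O(\log k)$, uniformly in $y$. Put $q(x)=k^{-1}\sum_je^{-x/\sigma_j}-e^{-x}$. Lemma 9 with $p=0$ gives $\sqrt k|q(x)|\le|\alpha_k(1-e^{-x})|+O_p(\log^3k)$. Now integrate the identity

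$$\frac1k\sum_j(e^{-x/\sigma_j}-e^{-x})^2=q(2x)-2e^{-x}q(x)$$

over $1\le x\le2$. This proves (A.6).

(a) Put $t_j=(j+m)/(k'+m)$, and note that $m=o(k')$. By (A.2), $t_j\sigma_j/(1+\epsilon_j)$ is an affine function of $t_j$. If $1/6\le t_j\le1$ and $|\sigma_j-1|\le\eta b_{k'}$, then by (A.1) its value is

$$t_j-\frac D\gamma b_{k'}t_j^{1+\beta}+b_{k'}\{O(\eta)+o_p(1)\}.$$

The second divided differences of $t^{1+\beta}$ on $[1/6,1]$ are bounded away from zero. For a small fixed $\eta$, it is therefore whp impossible to have such an index in each of the ranges $t_j\in[\frac16,\frac26]$, $[\frac36,\frac46]$ and $[\frac56,1]$.

So $|\sigma_j-1|>\eta b_{k'}$ throughout one of these ranges, and the left side of (A.6) is at least $ck^{-1/2}k'b_{k'}^2$. Since $\theta_+(1/2+2\beta)=2\beta$, this is at least $cT^{A/2}$, which dominates the remainder in (A.6).

(b) Put $h=\min(k,m)$. For large $K$ we have $h\ge\frac12\sqrt k\log^4k$, and $\Delta_k$ is as small as we wish. By Lemma 8(a), with probability at least $1-\varepsilon/2$, all the $k$ in question satisfy

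$$1+k/\hat m_k\ge e^{\lambda/2}(1+k/m_1).$$

Hence $1/\hat m_k-1/m\ge c/h$; this also holds for $\lambda=\infty$. It follows that, with a smaller $c$,

$$\frac d{dt}\log\frac{t+\hat m_k}{t+m}\ge\frac ch,\qquad0<t\le h.$$

By (A.1) and (A.2), $\log\sigma_{j'}-\log\sigma_j\ge c/4$ whenever $j\le h/3$ and $2h/3\le j'\le h$. So $\sigma_j$ is bounded away from one throughout one of these two ranges. Now (A.6) gives $W_k\ge c\log^4k-O_p(\log^3k)$, and (b) follows. □

**Lemma 11.** *There is a non-random subspace $\mathcal V_N\subset\mathcal H$ of dimension at most three, and there are random $f_k\in\mathcal V_N$, such that for $k\le k_+$ with $\nu\le k^{4/7}$,*

$$\|\alpha_k-G(\log k)-f_k\|=O_p(k^{-1/11}),\qquad\|f_k\|\preceq\nu k^{-1/2}+k^{1/2}b_k^2.$$

*Proof.* Put $\eta=b_k+\nu/k\le2k^{-1/5}$ and $\zeta_j=\log\{(j+m)/(j+m^*)\}$. The sequence $(\zeta_j)$ is non-random and monotone, and

$$\zeta_j\ge-\log2,\qquad|\zeta_j|\le\log(1+\nu/j),\qquad\sum_{j\ge1}\zeta_j^2\le C\nu.$$

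By (A.2) and $\sum_jR_j=k$, we have $z_j:=-\log\sigma_j=\zeta_j+d_j$, where

$$d_j=d_0-w_j-\log(1+\epsilon_j),\qquad e^{d_0}=\frac1k\sum_{j\le k}E_j(1+\epsilon_j)e^{w_j-\zeta_j}.$$

Lemma 8(b) and (A.1) give $d_0=O_p(1)$, using the terms $j\ge k/2$ for the lower bound. They also give $e^{d_0}-1\preceq k^{-1/2}+\eta$. Hence $d_j=O_p(1)$ and $d_j\preceq j^{-1/2}+\eta$. By piecewise monotonicity of the components, on each dyadic block $h\le j<2h$ within $[1,k]$,

$$\max|z_j|+\sum|z_{j+1}-z_j|\preceq h^{-1/2}+\eta+\min(1,\nu/h).\tag{A.7}$$

Apply Lemma 9 on each block, with $p=u$ and $p_j=\Psi(y+z_j)$. Summing over the blocks gives

$$\sqrt k\,\alpha_k(u)-\sum_{j\le k}\{1(\omega_j\le u)-u\}-\sum_{j\le k}\{\Psi(y+z_j)-\Psi(y)\}\preceq k^{1/4}+\sqrt{k\eta}+\sqrt\nu.$$

Next let $\rho(z)=\Psi(y+z)-\Psi(y)-z\Psi'(y)$. The derivatives of $\Psi$ are bounded, so

$$\rho(\zeta+d)=\rho(\zeta)+\tfrac12d^2\Psi''(y)+O(|\zeta d|+|d|^3).$$

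The function $g=\sum_{j\ge1}\rho(\zeta_j)$ is non-random and does not depend on $k$. Moreover,

$$\sum_{j\le k}(|\zeta_jd_j|+|d_j|^3)+\sum_{j>k}\zeta_j^2\preceq\sqrt\nu+\nu\eta+k\eta^3+\nu^2/k.$$

All these error bounds are $O(k^{2/5})$. We conclude that $\sup_u|r(u)|\preceq k^{2/5}$, where

$$r=\sqrt k\,\alpha_k-\sum_{j\le k}\{1(\omega_j\le\cdot)-\cdot\}-\Psi'\sum_{j\le k}z_j-\tfrac12\Psi''\sum_{j\le k}d_j^2-g.$$

To pass to the norm of $\mathcal H$, suppose that $|f(u)|\le\Lambda\{u(1-u)\}^{1/4}$ with $\Lambda\ge2$. Splitting the integral at distance $\Lambda^{-4}$ from the endpoints gives $\|f\|^2\le C(1+\sup|f|^2\log\Lambda)$. Each term of $r$ has such a bound with $\log\Lambda=O_p(\log k)$:

- For the empirical terms, use $|1(a\le u)-u|\le[u(1-u)/\{a(1-a)\}]^{1/4}$ and $R_j+|\log R_j|=O_p(\log k)$.
- For the other terms, use $|\Psi'(y)|+|\Psi''(y)|\le C\min(e^y,\exp(-e^y/2))$. This gives in particular $|g(u)|\le C\nu^2\{u(1-u)\}^{1/4}$.

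Thus $\|r\|\preceq k^{2/5}$. Since $\sup|g|\le C\nu$, we also have $\|g\|\preceq\nu$.

It remains to evaluate $\sum z_j$. We have $k=\sum E_je^{-z_j}$, and the $z_j$ are bounded below in probability. Therefore

$$\sum z_j-\Sigma_k=-\sum(E_j-1)z_j+O_p\Big(\sum E_jz_j^2\Big)\preceq\nu+kb_k^2,$$

where the first sum on the right is bounded using summation by parts and (A.7). Similarly $\sum d_j^2\preceq\nu+kb_k^2$. The lemma now follows from (A.3), with $\mathcal V_N=\operatorname{span}(\Psi',\Psi'',g)$ and

$$f_k=k^{-1/2}\Big\{\Big(\sum z_j-\Sigma_k\Big)\Psi'+\tfrac12\Big(\sum d_j^2\Big)\Psi''+g\Big\}.\qquad\square$$

### A.5. The main results

*Proof of Theorem 1.* Use Lemma 7 with $s_-=2\log\nu$ and $s_+=\theta_+T$, so that $s_-/T\to\theta_-$. Call $k$ *central* if $s_-+L\le\log k\le s_+-L$. For central $k$,

$$k^{-1/11}\le T^{-A/11},\qquad\nu k^{-1/2}+k^{1/2}b_k^2\le CT^{-A/2}.$$

By Lemma 11 we can fix $A$ so large that $W_k-\|G(\log k)\|=O_p(T^{-13})$ for central $k$, and so that the bound in (A.4) is $O(T^{-13})$ there.

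By (∗), $k^*=\lceil e^{s^*}\rceil$ is whp central. Hence

$$W_{\tilde k}\le W_{k^*}=\sqrt M+O_p(T^{-13})=O_p\big((\log T)^{-1/2}\big).$$

Fix $\varepsilon>0$. For a sufficiently large constant $K$, the following four bounds hold together with probability at least $1-\varepsilon$ for large $N$. They cover all non-central $k$.

1. If $k<K$, then $W_k^2\ge4\int_0^1\alpha_k^2\ge1/(3K)$, since the Cramér–von Mises statistic is at least $1/(12k)$.
2. If $k>k_+$, then $W_k\ge1$ by Lemma 10(a).
3. If $K\le k\le k_+$ and $k\log^8k\le\nu^2$, then $\lambda>0$, and $W_k\ge1$ by Lemma 10(b).
4. Every other non-central $k$ satisfies $\nu\le k^{4/7}$ and $\log k\in[a,a+2L]$, where $a=\max(s_--L,0)$ or $a=s_+-L$. Lemmas 11 and 7(a), with $\mathcal V=\mathcal V_N$, give
$$W_k\ge\Xi(1+\log k-a)^{-2/5}-O_p(k^{-1/11})\ge\tfrac12\Xi(1+2L)^{-2/5}.$$
The last inequality holds because $k\ge K$ and $k^{-1/11}(1+\log k)^{2/5}\to0$.

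Each of these lower bounds is of larger order than $(\log T)^{-1/2}$. So $\tilde k$ is whp central. It follows that $\|G(\log\tilde k)\|^2\le M+O_p(T^{-13})$, and Lemma 7(c) gives

$$|\log\tilde k-s^*|\le1/T\quad\text{whp}.$$

Lemma 7(d) completes the proof. □

*Proof of Theorem 2.* The variable $s^*$ is a function of $B$, which is independent of $B_0$. Hence $B^*(t)=e^{-s^*/2}B_0(e^{s^*}t)$ is a standard Brownian motion independent of $s^*$. Since $\tilde ke^{-s^*}\to_p1$ and $\tilde k\to_p\infty$, (A.3) gives

$$\sup_{t\le1}\big|\tilde k^{-1/2}\Sigma_{\lfloor\tilde kt\rfloor}-B^*(t)\big|\to_p0.$$

With $k=\tilde k$, define

$$Z_N=\frac{\Sigma_k}{\sqrt k}\quad\text{if }\tilde\theta>\mu,\qquad Z_N=\sqrt{\frac{12}k}\sum_{j\le k}\Big(\frac jk-\frac12\Big)(E_j-1)\quad\text{otherwise}.$$

Up to $o_p(1)$ these are $B^*(1)$ and $\sqrt{12}\int_0^1(t-\frac12)\,dB^*(t)$. Both are standard normal, so $(\tilde\theta,Z_N)\to_d(\Theta,Z)$. As $\Theta$ has no atoms, we may work on the event that $\tilde\theta\in(\theta_-,\theta_+)$ is at distance at least $\varepsilon$ from each of $\theta_-$, $2\mu/3$, $\mu$, $\theta_0$ and $\theta_+$.

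First consider $N^{\max(\mu,\theta_-)+\varepsilon}\le k\le k_+$. By (2.1),

$$\hat\gamma_k=\frac\gamma k\sum_{j\le k}(1+\epsilon_j)E_j+(\hat m_k-m)\frac{S_k}k,\qquad S_k=O_p(\log k).$$

Lemma 8(a) gives $\hat m_k=O_p(m_1)$ for every $\lambda$, and $\hat m_k-m=O_p(m_1\Delta_k)$ for $\lambda=0$. Thus the last term is $o_p(k^{-1/2}+b_k)$; for $\lambda>0$ this uses $k\ge N^{2\mu+\varepsilon}$. By (A.1) and the strong law, uniformly in this range,

$$\hat\gamma_k-\gamma=\gamma\frac{\Sigma_k}k+\frac D{1+\beta}b_k+o_p(k^{-1/2}+b_k),\qquad v(\hat m_k/k)=1+o_p(1).\tag{A.8}$$

This proves (iii), and (ii) for $\tilde\theta>\mu$.

It remains to treat $\lambda=0$ and $N^\varepsilon\le k=\tilde k\le N^{\mu-\varepsilon}$. In the proof of Lemma 8 we now have $ka_j=1+O(k/m)$. Also $b_k\le m^{-1/2}$ for large $N$, because $\mu<\theta_0$. Summation by parts and (A.5) give

$$\frac{H_k}{S_k}=\phi_0(\ell_k)+\frac{Z_N+o_p(1)}{\sqrt{12k}},\qquad S_k=\gamma\ell_k\{1+O_p(k^{-1/2})\}.$$

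Here $\ell_k\sim k/m\to0$, and $\phi_0$ extends smoothly through zero with $\phi_0'(0)=-1/12$. Hence

$$\hat\ell_k=\max\big\{0,\ \ell_k-\sqrt{12/k}\,(Z_N+o_p(1))\big\},\qquad\hat\gamma_k=S_k/\hat\ell_k.$$

We also have $v(\delta)\sim12/\log^2(1+1/\delta)$ as $\delta\to\infty$.

If $\tilde\theta\ge2\mu/3+\varepsilon$, then $\sqrt k\ell_k\to\infty$. This gives (ii), together with $\hat\gamma_k\to_p\gamma$ and $v(\hat m_k/k)/v(m/k)\to_p1$.

If $\tilde\theta\le2\mu/3-\varepsilon$, then $\sqrt k\ell_k\to0$. For $Z_N>0$ we get $\hat\ell_k=0$ whp. For $Z_N<0$ we get $\hat\ell_k=\sqrt{12/k}\,(|Z_N|+o_p(1))$, so that $\hat\gamma_k=o_p(1)$ and $v(\hat m_k/k)/k=O_p(1)$. This proves (i).

For the coverage, the interval in case (i) is empty or shrinks to $\{0\}$. In case (iii) its length is negligible compared with the bias. In case (ii) the studentized error is $Z_N+o_p(1)$. The limit follows from the independence of $\Theta$ and $Z$. □

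*Proof of Corollary 3.* Parts (a) and (b) follow from Theorem 2 and $\theta_0/\theta_+=(4\beta+1)/(4\beta+2)$. For (c), put $k=\tilde k$. Part (a) gives $\hat\gamma_k-\gamma=o_p(1/T)$, so $S_k/\hat\gamma_k=\xi_1-\xi_{k+1}+o_p(1)$ by (A.1). Since $Ne^{-\xi_{k+1}}/k\to_p1$, equation (2.1) yields

$$e^\lambda\hat m_k=Ne^{-\xi_1}(1+o_p(1)).$$

The variable $e^{-\xi_1}$ is the $(m+1)$th smallest of $N$ uniforms, so the limit is $\Gamma(m+1,1)$. □

*Proof of Theorem 4.* Since $2\mu>\theta_+$, every $k\le k_+$ satisfies $k\log^8k\le\nu^2$ for large $N$. By Lemma 10, for all $x,\varepsilon>0$ there is a $K$ such that $\mathbb P(\min_{k\ge K}W_k\ge x)\ge1-2\varepsilon$ for large $N$.

For $k=3$, (A.2) gives whp $cE_j/(E_1+E_2+E_3)\le R_j\le3$, so $W_3=O_p(1)$. Therefore $\tilde k=O_p(1)$. Finally, (2.1) gives $\hat\gamma_k\le S_k/(1-e^{-\lambda})$, and $S_K=O_p(1/m)$ for each fixed $K$. □

*Proof of Proposition 5.* Take $A$ as in the proof of Theorem 1. At the largest central $k$ we have $W_k=O_p(1)$, so

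$$\min_kW_k^2/k=O_p(N^{-\theta_+}T^A).$$

Bounds 1–3 of that proof, together with Lemma 11 and Lemma 7(a) with $a=0$, give $\min_kW_k\ge1/T$ whp. Let $A'>A$. For $k\le N^{\theta_+}T^{-A'}$, the criterion is whp at least $N^{-\theta_+}T^{A'-2}$. For $k\ge N^{\theta_+}T^{A'}$, Lemma 10(a) and $k'\ge k/(2T)$ show that it is whp at least $cN^{-\theta_+}T^{4\beta A'-2-4\beta}$.

For large $A'$, therefore, $\bar k$ is whp within a factor $T^{A'}$ of $N^{\theta_+}$. Expansion (A.8) holds with $A'$ in place of $A$. At $\bar k$ its bias term dominates and has modulus $N^{-\beta/(4\beta+1)+o_p(1)}$. Both remaining claims follow. □

*Proof of Proposition 6.* The map $t\mapsto t/(2-t)$ is Lipschitz on $[0,1]$, so $\log\hat k$ differs by $o_p(1)$ from a function of $s^*$. The first step in the proof of Theorem 2 then gives $\Sigma_{\hat k}/\sqrt{\hat k}\to_dZ$. Also

$$\log\hat k/\log N\to_d\Theta/(2-\Theta)\in(0,\theta_0).$$

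Hence $\sqrt{\hat k}\,b_{\hat k}\to_p0$, and (A.8) gives the result. □
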